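# Polyharmonic Smoothing Splines on the Integer Grid: A Proof by the Cauchy–Schwarz Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract—**Tirosh, Van De Ville, and Unser showed that least-squares fitting of data on $\mathbb Z^d$, with a fractional Laplacian penalty of order $s>d/2$, is solved by a polyharmonic spline whose B-spline coefficients are a filtered version of the data. We give a short, self-contained proof. It applies to all square-summable data, which are the only data for which the cost can be finite. At each frequency, the data spectrum is the sum of a residual and of the aliases of the candidate function. The Cauchy–Schwarz inequality for this sum bounds the cost from below, and its equality case is the spline formula. For a positive penalty weight, this gives existence, uniqueness, and the filter together. The same grouping of frequencies proves their companion result: for a fractional Brownian field with Hurst exponent $0<H<1$ observed in white noise, a suitably tuned spline is the best linear estimator whose weights sum to one.

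**Index Terms—**Aliasing, fractional Brownian field, kriging, polyharmonic smoothing splines.

## I. INTRODUCTION

SMOOTHING splines reconstruct a function from noisy samples by trading fidelity against roughness [2], [3]. On a uniform grid, the reconstruction commutes with integer shifts and can be computed by filtering. For the isotropic penalty of real order $s>d/2$, the filter was determined by Tirosh, Van De Ville, and Unser [1, Theorem 1] in terms of Rabut's polyharmonic B-splines [4].

Their proof begins with a sampling bound for Sobolev functions and then has three stages:

1) each candidate is compared with its spline interpolant by means of an orthogonal decomposition of the energy;
2) a minimizer, whose existence is inferred from the quadratic nature of the cost, is shown to be a spline;
3) normal equations for its coefficients are derived from the B-spline calculus and solved using the Riesz basis property.

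The main difficulty lies in the first stage [1, Proposition 2]. For this, the reader is referred to an extension of earlier proofs for integer orders [5] and for one dimension [6].

Unser and Blu also pass from interpolation to smoothing in their one-dimensional theory [7]. Ramani *et al.* [8] allow more general operators and sampling devices, and again locate the minimizer in a shift-invariant space. Eldar and Unser [9] design correction filters for such spaces. Unser's recent representer and estimation theorems [10], [11] cover fractional Laplacians, but concern finitely many measurements.

The proof given here replaces all three stages by one inequality. It uses Fourier inversion, Parseval's identity, and Cauchy–Schwarz, and it requires no result from spline theory.

These tools have a long history in this subject. Grouping aliased frequencies is standard for periodic smoothing splines [12] and for shift-invariant spaces [13]. Treating the residual as an extra coordinate is a familiar device in regularized least squares. The closest results in method are the Fourier formulas for minimal-norm interpolation of Feichtinger, Pandey, and Werther [14] and Winkle [15]. Winkle's formula is the analogue of (10) below with $\lambda=0$, for a bounded, integrable spectral density in place of the singular $\|\omega\|^{-2s}$. Section IV adapts the classical spectral calculation for stationary fields observed on a lattice [16], [17]. Our contribution is the direct proof; the results being proved are those of [1].

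Section II fixes the notation, and Section III proves the smoothing theorem. Section IV proves the stochastic companion result [1, Proposition 4]. The Appendix contains a decay estimate that is used only in Section IV, to justify the infinite sums.

## II. MATHEMATICAL PRELIMINARIES

### A. Notation

Throughout, $d\ge1$, $s>d/2$, and $\lambda\ge0$. We write
$$
T=[-\pi,\pi]^d,\qquad d\mu=(2\pi)^{-d}d\omega,\qquad \omega_n=\omega+2\pi n\quad(n\in\mathbb Z^d).
$$
Sums run over $\mathbb Z^d$ unless otherwise indicated.

- *Functions:* The Fourier transform is $\hat f(\omega)=\int f(x)e^{-j\langle\omega,x\rangle}dx$, and $\partial_*^s$ is the operator with multiplier $\|\omega\|^s$. The Sobolev space $W_2^s$ has squared norm $\int(1+\|\omega\|^{2s})|\hat f|^2d\mu$. Since $2s>d$, Cauchy–Schwarz bounds $\|\hat f\|_{L_1}$ by a constant times the Sobolev norm. Thus $f\in W_2^s$ is taken to be continuous, and convergence in $W_2^s$ implies uniform convergence.
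- *Sequences:* A $2\pi\mathbb Z^d$-periodic function $C\in L_1(T)$ is the transform of the sequence $c[k]=\int_TC(\omega)e^{j\langle\omega,k\rangle}d\mu$. Parseval's identity $\sum_k|c[k]|^2=\int_T|C|^2d\mu$ holds for every such $C$, with both sides possibly infinite.

Cutting $\mathbb R^d$ into translates of $T$ gives, for nonnegative or integrable $u$,
$$
\int_{\mathbb R^d}u\,d\mu=\int_T\sum_nu(\omega_n)\,d\mu. \tag{1}
$$
Apply this to the inversion integral for $f(k)$, where $f\in W_2^s$. It shows that the sequence of samples $f(k)$ has the transform
$$
F(\omega)=\sum_n\hat f(\omega_n). \tag{2}
$$

### B. Polyharmonic B-Splines

The B-spline $\beta=\beta_{2s}$ of order $2s$ is defined by
$$
\hat\beta(\omega)=\frac{D(\omega)}{\|\omega\|^{2s}},\qquad D(\omega)=\Big(\sum_{i=1}^d4\sin^2\frac{\omega^{(i)}}2\Big)^{s},
$$
where $\omega^{(i)}$ are the coordinates of $\omega$, and $\hat\beta(0)=1$. Put
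$$
B(\omega)=\sum_n\hat\beta(\omega_n),\qquad R(\omega)=\sum_n\|\omega_n\|^{-2s}, \tag{3}
$$
so that $B=DR$ outside $2\pi\mathbb Z^d$. By (2), $B$ is the transform of the samples $\beta(k)$, denoted $B_{2s}$ in [1].

We have $0\le\hat\beta\le1$ everywhere. For $\omega\in T$, we also have $\hat\beta(\omega)\ge(2/\pi)^{2s}$ and $\|\omega_n\|\ge\pi\|n\|$. Hence
$$
(2/\pi)^{2s}\le B\le1+(4d)^s\sum_{n\ne0}(\pi\|n\|)^{-2s}<\infty. \tag{4}
$$

## III. SMOOTHING SPLINE FORMULATION

Given data $g$, the cost to be minimized is
$$
J(f)=\sum_k|g[k]-f(k)|^2+\lambda\|\partial_*^sf\|_{L_2}^2. \tag{5}
$$
For $\lambda>0$, a function of $L_2$ outside $W_2^s$ has infinite penalty, so it is enough to minimize over $W_2^s$.

***Theorem 1*** ([1, Theorem 1]): Let $s>d/2$, $\lambda\ge0$, and $g\in\ell_2(\mathbb Z^d)$. Let $h_\lambda$ be the sequence with transform
$$
H_\lambda=\frac1{B+\lambda D}. \tag{6}
$$
Then the series
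$$
f_\lambda(x)=\sum_k(h_\lambda*g)[k]\,\beta(x-k) \tag{7}
$$
converges in $W_2^s$. If $\lambda>0$, its sum is the unique minimizer of $J$. If $\lambda=0$, its sum interpolates $g$, and so minimizes $J$; it is the unique interpolant in $W_2^s$ with least $\|\partial_*^sf\|_{L_2}$.

*Proof:* We first identify the series. For $c\in\ell_2$ with transform $C$, (1) and (4) give
$$
\int_{\mathbb R^d}(1+\|\omega\|^{2s})|C\hat\beta|^2d\mu\le\int_T(1+D)B\,|C|^2d\mu\le\text{const}\cdot\|c\|_{\ell_2}^2.
$$
Applied to the tails of $c$, this shows that $\sum_kc[k]\beta(\cdot-k)$ converges in $W_2^s$ to the function with Fourier transform $C\hat\beta$. Since $H_\lambda$ is bounded by (4), we may take $C=H_\lambda G$, where $G$ is the transform of $g$. Thus $f_\lambda\in W_2^s$ and $\hat f_\lambda=H_\lambda G\hat\beta$.

Now let $\lambda>0$ and let $f\in W_2^s$ be arbitrary. By Parseval's identity, (1), and (2),
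$$
J(f)=\int_TQ\,d\mu,\qquad Q=|G-F|^2+\lambda\sum_n\|\omega_n\|^{2s}|\hat f(\omega_n)|^2. \tag{8}
$$
At almost every $\omega\in T$, the Cauchy–Schwarz inequality gives
$$
|G|^2=\Big|(G-F)+\sum_n\hat f(\omega_n)\Big|^2\le\Big(1+\frac R\lambda\Big)\,Q. \tag{9}
$$
Therefore
$$
J(f)\ge\int_T\frac{\lambda|G|^2}{\lambda+R}\,d\mu,
$$
and the right side is finite and independent of $f$.

Equality holds in (9) exactly when, for some number $t=t(\omega)$,
$$
G-F=\lambda t\qquad\text{and}\qquad\hat f(\omega_n)=\|\omega_n\|^{-2s}\,t\quad\text{for all }n.
$$
Adding these equations forces $t=G/(\lambda+R)$. With this value of $t$, the first equation follows from the others. Hence $f$ attains the lower bound if and only if, almost everywhere on $\mathbb R^d$,
$$
\hat f=\frac{G\,\|\omega\|^{-2s}}{\lambda+R}=\frac{G\hat\beta}{\lambda D+B}=\hat f_\lambda. \tag{10}
$$

For $\lambda=0$, interpolation means $F=G$, and $f_0$ satisfies this because $H_0GB=G$. For any interpolant, the same inequality without the residual reads $|G|^2\le R\sum_n\|\omega_n\|^{2s}|\hat f(\omega_n)|^2$. Thus $\|\partial_*^sf\|_{L_2}^2\ge\int_T|G|^2/R\,d\mu$, with equality exactly when (10) holds with $\lambda=0$. ∎

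The hypothesis $g\in\ell_2$ is implicit in [1] and loses no generality. Indeed, for $f\in W_2^s$,
$$
|F|^2\le\sum_n\frac1{1+\|\omega_n\|^{2s}}\cdot\sum_n(1+\|\omega_n\|^{2s})|\hat f(\omega_n)|^2 .
$$
The first factor is bounded on $T$ and the second is integrable, so the samples of $f$ lie in $\ell_2$. If $g\notin\ell_2$, the cost is therefore identically infinite.

## IV. MMSE ESTIMATION

### A. Stochastic Model

Let $0<H<1$, $s=H+d/2$, and $\sigma_0>0$. In this section, $f$ is a real random field with $f(0)=0$ and the fractional Brownian variogram
$$
\tfrac12E|f(x)-f(y)|^2=\sigma_0^2\|x-y\|^{2H}. \tag{11}
$$
We observe $g[k]=f(k)+\eta[k]$, where $\eta$ is real, zero-mean white noise of variance $\sigma^2$, independent of $f$.

The variogram has the classical representation
$$
\int_{\mathbb R^d}\frac{1-\cos\langle\omega,\tau\rangle}{\|\omega\|^{2s}}\,d\mu=\kappa\|\tau\|^{2H},\qquad\kappa=\frac{\Gamma(1-H)}{H\,4^s\pi^{d/2}\,\Gamma(s)}. \tag{12}
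$$
To verify it, insert $\|\omega\|^{-2s}=\Gamma(s)^{-1}\int_0^\infty t^{s-1}e^{-t\|\omega\|^2}dt$. The left side becomes
$$
\frac1{(4\pi)^{d/2}\Gamma(s)}\int_0^\infty t^{H-1}\big(1-e^{-\|\tau\|^2/(4t)}\big)\,dt.
$$
For $\tau\neq0$, substitute $u=\|\tau\|^2/(4t)$ and integrate by parts. In the notation of [1], $\kappa=-c_{d,2s}$.

### B. Best Constrained Linear Estimator

As in [1] and in kriging [18], the weights of an estimator must sum to one. Let $\mathcal E$ be the mean-square closure of the finite sums $\sum_ka[k]g[k]$ with real weights satisfying $\sum_ka[k]=1$. This set contains every mean-square convergent series that obeys the constraint: in each partial sum, assign the missing weight, which tends to zero, to $g[0]$.

The data now grow at infinity, so the convergence of (7) needs a separate check. The following estimate is proved in the Appendix.

***Proposition 1:*** For fixed $s>d/2$, $\lambda\ge0$, and $x\in\mathbb R^d$, both $h_\lambda[k]$ and $\beta(x-k)$ are $O(\|k\|^{-d-1})$ as $\|k\|\to\infty$.

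***Proposition 2*** ([1, Proposition 4]): Under the model of Section IV-A, set $\lambda=\kappa\sigma^2/\sigma_0^2$. For each $x$, the series (7) converges almost surely and in mean square. Its sum is the unique minimizer of $E|f(x)-Y|^2$ over $Y\in\mathcal E$.

*Proof:* Put $w(k)=(1+\|k\|)^H$. Consider real weights with
$$
\sum_ka[k]=1,\qquad\sum_k|a[k]|\,w(k)<\infty. \tag{13}
$$
Write $e_y(\omega)=e^{j\langle\omega,y\rangle}$ and $A=\sum_ka[k]e_k$.

By (11) and (12), the mean-square norm of $f(y)-f(z)$ equals the norm of $e_y-e_z$ in $L_2(\nu)$, where $d\nu=(\sigma_0^2/\kappa)\|\omega\|^{-2s}d\mu$. By polarization, the families $f(x)-f(k)$ and $e_x-e_k$ have the same real inner products. Their norms are $O(w(k))$. Hence the series $\sum_ka[k](f(x)-f(k))$ and $\sum_ka[k](e_x-e_k)=e_x-A$ converge in their respective spaces and have equal norms. Adding the noise variance $\sigma^2\int_T|A|^2d\mu$ and using (1), we obtain
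$$
E\Big|f(x)-\sum_ka[k]g[k]\Big|^2=\frac{\sigma_0^2}\kappa\int_T\Big(\lambda|A|^2+\sum_n\frac{|e_x(\omega_n)-A|^2}{\|\omega_n\|^{2s}}\Big)d\mu. \tag{14}
$$

The integrand is a weighted sum of squared distances from $A(\omega)$ to the points $0$ and $e_x(\omega_n)$. It is smallest when $A(\omega)$ is their weighted mean,
$$
\frac{\sum_n\|\omega_n\|^{-2s}e_x(\omega_n)}{\lambda+R}=H_\lambda\Phi_x,\qquad\Phi_x(\omega):=\sum_n\hat\beta(\omega_n)e_x(\omega_n). \tag{15}
$$

It remains to check that (7) realizes this mean. Since $H<1$ and $w(l)\le w(k)w(k-l)$, Proposition 1 gives
$$
\sum_{k,l}|\beta(x-k)|\,|h_\lambda[k-l]|\,w(l)<\infty.
$$
Also $(E|g[l]|^2)^{1/2}=O(w(l))$. The double series in (7) therefore converges absolutely, both almost surely and in mean square, and
$$
f_\lambda(x)=\sum_la_x[l]g[l],\qquad a_x[l]=\sum_k\beta(x-k)h_\lambda[k-l].
$$
These weights are real because $\hat\beta$ and $H_\lambda$ are real and even.

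Applying (2) to $\beta(x+\cdot)$ gives $\Phi_x=\sum_k\beta(x-k)e_k$, so $\sum_la_x[l]e_l=H_\lambda\Phi_x$. Both sides are continuous, since the series defining $\Phi_x$ and $B=\Phi_0$ converge uniformly on $T$. Evaluating at $\omega=0$, and using $\hat\beta(2\pi n)=0$ for $n\ne0$, gives $\sum_la_x[l]=1$.

Thus $a_x$ satisfies (13) and minimizes (14). In particular, $f_\lambda(x)$ belongs to $\mathcal E$ and is at least as good as every finite constrained sum, hence as every element of $\mathcal E$. It is the only minimizer because $\mathcal E$ is a convex subset of a Hilbert space. ∎

The constraint on the weights cannot be dropped. At $x=0$, the estimator $0$ is exact, whereas (14) is positive when $\sigma>0$. Blu and Unser [19] give the correction for the unconstrained problem in one dimension.

## V. CONCLUSION

On the integer grid, the smoothing problem asks how to divide the data spectrum $G(\omega)$ among the residual and the aliases $\omega_n$. By Cauchy–Schwarz, the cheapest division is proportional to the numbers $\lambda$ and $\|\omega_n\|^{-2s}$. The B-spline formula follows on multiplying numerator and denominator by $D$. The constrained estimator of a fractional Brownian field is a weighted mean with the same weights, which explains why the two problems lead to the same filter.

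## APPENDIX
## PROOF OF PROPOSITION 1

The two sequences are the Fourier coefficients of $H_\lambda$ and $\Phi_x$. We bound the derivatives of these functions near the origin and then apply a standard cutoff argument.

Let $\mathcal K$ be the class of functions that are continuous on $T$, smooth in a neighborhood of $T\setminus\{0\}$, and satisfy
$$
|\partial^\alpha\Psi(\omega)|\le C_\alpha\|\omega\|^{1-|\alpha|},\qquad|\alpha|\ge1,\quad\omega\in T\setminus\{0\}. \tag{16}
$$
It contains all smooth functions, and all homogeneous functions of degree at least one that are smooth away from the origin. It is closed under sums, products, and real powers of strictly positive members. Indeed, by the product and chain rules, each term in a derivative of order $|\alpha|$ is a bounded factor times $m\ge1$ derivatives of total order $|\alpha|$. Such a term is $O(\|\omega\|^{m-|\alpha|})$.

The function $\psi(t)=(4\sin^2(t/2)-t^2)/t^4$ extends smoothly to $t=0$, and
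$$
\hat\beta(\omega)^{1/s}=1+\sum_{i=1}^d\frac{(\omega^{(i)})^4}{\|\omega\|^2}\,\psi(\omega^{(i)})\ge\frac4{\pi^2}\quad\text{on }T.
$$
Hence $\hat\beta\in\mathcal K$. Since $2s>1$, also $D=\|\omega\|^{2s}\hat\beta\in\mathcal K$. Next,
$$
\Phi_x=\hat\beta\,e_x+D\sum_{n\ne0}\|\omega_n\|^{-2s}e_x(\omega_n).
$$
The last sum is smooth near $T$, because each derivative of its $n$th term is uniformly $O(\|n\|^{-2s})$. Therefore $\Phi_x$ and $H_\lambda=(\Phi_0+\lambda D)^{-1}$ belong to $\mathcal K$.

Let $\Psi$ be either of these periodic functions minus its value at $0$. The subtraction changes only the zeroth Fourier coefficient. Integrating the gradient along rays shows that (16) now holds for $\alpha=0$ as well.

Fix a smooth function $\chi$ that equals $1$ for $\|\omega\|\le1$ and $0$ for $\|\omega\|\ge2$. For $k\ne0$, put $r=1/\|k\|$ and split $\Psi$ on $T$ as
$$
\Psi=\chi(\omega/r)\Psi+\big(1-\chi(\omega/r)\big)\Psi.
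$$
The first part has $L_1$ norm $O(r^{d+1})$.

The second part extends to a smooth periodic function, because $2r<\pi$, and it vanishes for $\|\omega\|<r$. Its derivatives of order $d+2$ are $O(\|\omega\|^{-d-1})$ uniformly in $r$, so their $L_1(T)$ norms are $O(1/r)$. Integrate by parts $d+2$ times in a coordinate where $k$ has an entry of largest modulus. This bounds its $k$th Fourier coefficient by $O(r^{d+2}\cdot r^{-1})$.

Both contributions are $O(\|k\|^{-d-1})$. ∎

## REFERENCES

[1] S. Tirosh, D. Van De Ville, and M. Unser, "Polyharmonic smoothing splines and the multidimensional Wiener filtering of fractal-like signals," *IEEE Trans. Image Process.*, vol. 15, no. 9, 2006.

[2] I. J. Schoenberg, "Spline functions and the problem of graduation," *Proc. Nat. Acad. Sci.*, vol. 52, pp. 947–950, 1964.

[3] J. Duchon, "Splines minimizing rotation-invariant semi-norms in Sobolev spaces," in *Constructive Theory of Functions of Several Variables*. Berlin: Springer, 1977, pp. 85–100.

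[4] C. Rabut, "Elementary m-harmonic cardinal B-splines," *Numer. Alg.*, vol. 2, pp. 39–62, 1992.

[5] W. R. Madych and S. A. Nelson, "Polyharmonic cardinal splines: A minimization property," *J. Approx. Theory*, vol. 63, pp. 303–320, 1990.

[6] M. Unser and T. Blu, "Fractional splines and wavelets," *SIAM Rev.*, vol. 42, no. 1, pp. 43–67, 2000.

[7] M. Unser and T. Blu, "Generalized smoothing splines and the optimal discretization of the Wiener filter," *IEEE Trans. Signal Process.*, vol. 53, no. 6, 2005.

[8] S. Ramani, D. Van De Ville, T. Blu, and M. Unser, "Nonideal sampling and regularization theory," *IEEE Trans. Signal Process.*, vol. 56, no. 3, 2008.

[9] Y. C. Eldar and M. Unser, "Nonideal sampling and interpolation from noisy observations in shift-invariant spaces," *IEEE Trans. Signal Process.*, vol. 54, no. 7, 2006.

[10] M. Unser, "Splines and operators: Part II—Resolution of inverse problems," arXiv:2610.14920, 2026.

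[11] M. Unser, "Variational splines and generalized Gaussian processes," arXiv:2611.06233, 2026.

[12] P. Craven and G. Wahba, "Smoothing noisy data with spline functions," *Numer. Math.*, vol. 31, pp. 377–403, 1979.

[13] C. de Boor, R. A. DeVore, and A. Ron, "Approximation from shift-invariant subspaces of $L_2(\mathbb R^d)$," *Trans. Amer. Math. Soc.*, vol. 341, pp. 787–806, 1994.

[14] H. G. Feichtinger, S. S. Pandey, and T. Werther, "Minimal norm interpolation in harmonic Hilbert spaces and Wiener amalgam spaces on locally compact abelian groups," *J. Math. Kyoto Univ.*, vol. 47, 2007.

[15] D. Winkle, "Minimal-norm extensions of stationary kernels on subgroups of locally compact abelian groups and Gaussian conditioning," arXiv:2608.04853, 2026.

[16] M. L. Stein, *Interpolation of Spatial Data: Some Theory for Kriging*. New York: Springer, 1999.

[17] H. R. Künsch, E. Agrell, and F. A. Hamprecht, "Optimal lattices for sampling," *IEEE Trans. Inf. Theory*, vol. 51, no. 2, 2005.

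[18] G. Matheron, "The intrinsic random functions and their applications," *Adv. Appl. Prob.*, vol. 5, pp. 439–468, 1973.

[19] T. Blu and M. Unser, "Self-similarity: Part II—Optimal estimation of fractal processes," *IEEE Trans. Signal Process.*, vol. 55, no. 4, 2007.
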